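# THE PRICE OF ANCHORING: NEARLY TIGHT BOUNDS FOR SIMULTANEOUS SUBGROUP INTERVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak labels are audited through intervals for class proportions in overlapping subgroups of a pool. Group-local anchoring obtains these intervals from a linear program whose constraints are binomial confidence intervals. We ask how much narrower the intervals of any valid procedure can be. We consider binary labels, $\ell$ uniform draws from a pool of at least $2\ell$ instances, 90% simultaneous coverage, and the largest width under the least favorable labeling. For every family of $G$ groups, anchoring at most $2G$ set differences comes within a factor $O(\min\{\log\ell,\log\log G\})$ of the optimum. Our main result is that almost all of this factor is unavoidable. For every large $\ell$, we construct a family on which anchoring loses a factor $\Omega(\log\ell/\log\log\ell)$. This holds for any scheme with at most $\exp(\ell^{1/20})$ Bonferroni-calibrated Clopper–Pearson anchors, even if half of the draws are used to select them. Every linear estimator loses the same factor in root mean square. Finally, two families whose pairwise distances agree within 1% can have optimal widths that differ by this factor.

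## 1 INTRODUCTION

An audit of weak supervision asks for the positive-label proportion of many subgroups from one small labeled sample. Álvarez et al. (2025) answer such queries by optimizing over all label assignments that satisfy estimated moment constraints. *Group-Local Anchoring for Subgroup Intervals in Programmatic Weak Supervision* (Anonymous), cited below as GLA, adds a Clopper–Pearson constraint for each group of interest. With $G$ groups, each holding at least a $1/\rho$ share of the pool, equal failure budgets give width $O(\sqrt{\rho\log(2G)/\ell})$ (GLA, Theorem 8).

The accompanying lower bound concerns a single group and needs a large pool-to-sample ratio (GLA, Appendix C). It leaves a factor $\sqrt{\log G}$ unexplained, which can be polynomial in $\ell$. Some of this factor might be removed by choosing other anchors. The rest might require a different kind of procedure.

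We separate these two possibilities. Better anchors remove all but a logarithm, for every family. Anchors cannot in general remove the logarithm, apart from a possible factor $\log\log\ell$.

The obstruction comes from groups assembled in many levels. A linear program adds up the sampling errors of the levels. In our example, however, a signal at one level identifies the group's choices at all earlier levels. A quadratic statistic detects this signal while it is still too weak to estimate. A procedure that uses the statistic pays for only one level.

We prove the following results.

- For pools with $n\ge2\ell$, a packing bound limits every valid procedure, and anchored set differences attain it up to a logarithm (Theorems 3 and 4).
- On one family, anchored schemes with at most $\exp(\ell^{1/20})$ anchors and all linear estimators lose a factor $\Omega(\log\ell/\log\log\ell)$ (Theorem 5).
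- Approximate pairwise distances between groups do not determine the optimal width up to constants (Theorem 6).

## 2 Related Work

**Linear and polyhedral estimation.** Affine estimators are minimax up to constants for one linear functional on a convex set (Donoho, 1994; Juditsky & Nemirovski, 2009). The same holds for a hyperrectangle under squared loss (Donoho et al., 1990). Juditsky and Nemirovski (2018; 2020) prove near-optimality of linear and polyhedral estimates up to logarithms of the dimension, for structured loss norms. Anchoring is a polyhedral method, and its loss is set by an arbitrary set system. Classical failures of linear estimators assume a sparse parameter (Donoho & Johnstone, 1994). Our labels are unrestricted.

**Entropy and chaining.** Hu et al. (2022) characterize the sample size for matching a class of tests by metric entropy, up to factors polynomial in the inverse accuracy. For subgroup proportions, our loss is logarithmic. Theorems 3 and 4 adapt standard tools to a finite pool and binomial constraints: local packing with Fano's inequality (Yang & Barron, 1999) and chaining (Dudley, 1978). The main new arguments are those for Theorem 5.

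**Metric characterizations.** The expected supremum of a Gaussian process is determined up to constants by its metric (Talagrand, 1987). Blanchard et al. (2024) show that covariances do not determine the behavior of empirical means of binary variables. Theorem 6 concerns the best procedure of any kind.

**Detection before estimation.** Quadratic statistics detect signals below the estimation threshold (Ingster & Suslina, 2003), and Robins and van der Vaart (2006) use them for confidence sets. Our procedure combines this idea with tree thresholding, which retains the ancestors of each detected node (Autin, 2008).

## 3 Subgroup resolution under arbitrary procedures

We first define the optimal width and the class of anchored schemes. We then bound the optimal width from below. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Setting and optimal width.** The pool has $n$ instances with fixed labels $y_i\in\{0,1\}$. We observe independent uniform positions $i_1,\dots,i_\ell$ and their labels. A fixed query family $\mathcal Q$ consists of $G$ non-empty groups, with targets $p_Q^\star=|Q|^{-1}\sum_{i\in Q}y_i$.

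A procedure *attains width* $w$ if, under every labeling, with probability at least $0.9$ all its intervals cover their targets and have length at most $w$. Let $W^\star(\mathcal Q)$ be the infimum of the widths attained by arbitrary randomized procedures.

**Definition 1 (Anchored scheme).** An *anchor* consists of a group $I$, a feature $\Phi:I\times\{0,1\}\to\{0,1\}$ and a budget $\delta$. It restricts a candidate $p\in[0,1]^n$ by placing

$$\frac1{|I|}\sum_{i\in I}\big[p_i\Phi(i,1)+(1-p_i)\Phi(i,0)\big]$$

in an interval. This interval contains the two-sided level-$(1-\delta)$ Clopper–Pearson (CP) interval computed from the draws that hit $I$.

A *scheme* partitions the draw indices in advance into $S$ and $E$, with $|E|\ge\ell/2$. Each anchor is either fixed and estimated from all draws, or chosen using $S$ and estimated from $E$. The budgets sum to at most $0.1$. The interval for $Q$ is the range of $|Q|^{-1}\sum_{i\in Q}p_i$ over the candidates satisfying every anchor.

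This class includes the prevalence anchors $\Phi(i,y)=y$ of GLA, its CP-calibrated global agreement features, and its construction with an even split. Anchored groups need not be queries.

**Width imposed by overlap.** The lower bound counts distinguishable groups at each size and scale.

**Definition 2 (Packing width).** For $\rho=1,2,4,\dots$, let $\mathcal Q_\rho$ contain the empty set and the queries with $n/(2\rho)<|Q|\le n/\rho$. Give it the distance $\rho|Q\triangle Q'|/n$. Let $M_\rho(r)$ be the largest size of a subfamily with pairwise distances greater than $r$. Set

$$W^{\rm pack}=\sup_{\rho,\;r>0}\ \min\Big\{r,\ \sqrt{r\rho\log M_\rho(r)/\ell}\Big\}.$$

**Theorem 3 (Lower bound for all procedures).** *If $n\ge2\ell$, every query family satisfies $W^\star\ge c\,W^{\rm pack}$.*

The proof is in Appendix A. Taking $r=1/2$ gives $W^\star\ge c\min\{1,\sqrt{n/(|Q|\ell)}\}$ for each query $Q$. Thus the group-size exponent $1/2$ is optimal at the ratio $n/\ell=4$ used in GLA, where the lower bound of that paper is vacuous.

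## 4 Difference anchoring

Two similar queries differ on a small set, and the total label count of a small set has small sampling error. We therefore arrange representative queries in trees. For each representative $A$ with parent $A'$, we anchor $A\setminus A'$ and $A'\setminus A$.

**Theorem 4 (Near-optimal anchors).** *Every query family has an anchored scheme with at most $2G$ fixed prevalence anchors that attains width*

$$C\,W^{\rm pack}\log\big(2+\min\{\ell,\log G\}\big).$$

*If $n\ge2\ell$, the same bound holds with $W^\star$ in place of $W^{\rm pack}$.*

Appendix B specifies the anchors and their budgets. The linear program and the coverage argument of GLA need no change.

The gain can be polynomial. Arrange the pool in a $\sqrt n\times\sqrt n$ grid by two scores, and query all downward-closed sets of size at least $n/4$. Then $\log G=\Theta(\sqrt n)$, while rounding to a coarser grid gives $\log M_\rho(r)\le C/r$. At $n=4\ell$, equal budgets on all queries give a guarantee of order $\ell^{-1/4}$. Theorem 4 gives $O(\ell^{-1/2}\log\ell)$.

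## 5 Limits of anchoring

We now construct a family on which nearly the whole logarithm is necessary.

**Levels and cells.** Let $J$ be the largest integer with $J^{5(J+1)}\le\ell^{1/50}$, and put $R=J^5$. Thus

$$J=\Theta(\log\ell/\log\log\ell).$$

The pool has levels $s=1,\dots,J$. Level $s$ consists of $d_s=R^{s+1}$ cells. Each of these cells holds $R^{2(J-s)}$ instances of each of $2\ell^3$ types. For large $\ell$, we have $\ell^3\le n\le\ell^4$ and $R\ge\log\ell$, and the total number of cells is $d\le2\ell^{1/50}$.

Let $\Delta_s$ be the pool share of level $s$, which is proportional to $R^{-s}$. The expected number of draws in one of its cells is $N_s=\ell\Delta_s/d_s\ge\ell^{24/25}$. The quantity

$$\omega=\sqrt{\Delta_sd_s/\ell}=\Delta_s/\sqrt{N_s}=\Theta(R/\sqrt\ell)\tag{1}$$

does not depend on $s$. It is the scale of the largest sampling error contributed by one level.

**Keys and groups.** Let $\sigma$ assign a sign to every cell. Its *prefix* $\sigma_{<s}$ lists the signs at levels below $s$, for $1\le s\le J+1$. Give each possible prefix $u$ a *key* $\chi_u$, which is a balanced $\pm1$ function of the type. Choose the keys so that

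$$|\operatorname{avg}(\chi_u\chi_v)|\le1/\ell\qquad(u\ne v).\tag{2}$$

An instance $i$ in cell $a$ of level $s$ belongs to $Q_\sigma$ exactly when $\chi_{\sigma_{<s}}(i)=\sigma_a$. Each of these $2^d$ groups contains half of the pool. The family is admissible in the sense of GLA, since $O(\log\ell)$ binary labeling functions can encode the cell and type.

**Theorem 5 (Price of anchoring).** *For all sufficiently large $\ell$, such keys exist, and the family $\{Q_\sigma\}$ has the following properties.*

*(a) There are intervals of width $C\omega$ that cover simultaneously with probability at least $1-1/\ell$ under every labeling.*

*(b) For every anchored scheme with at most $\exp(\ell^{1/20})$ anchors, there is a labeling under which some interval has width at least $J\omega/3$ with probability at least $2/3$.*

*(c) For all linear estimates $\hat p_Q=\ell^{-1}\sum_r\psi_Q(i_r,y_{i_r})$, with arbitrary fixed real functions $\psi_Q$, some labeling satisfies*

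$$\big(\mathbb E\max_Q|\hat p_Q-p^\star_Q|^2\big)^{1/2}\ge J\omega/22.$$

The midpoints in (a), clipped to $[0,1]$, have root-mean-square maximal error $O(\omega)$. Both (b) and (c) therefore give a loss of order $J$. The limit on anchors in (b) far exceeds the number of queries, so it includes the scheme of Theorem 4.

Appendix C proves the theorem. For (a), near-orthogonality allows only a few keys to carry signal. Detecting one of them reduces the earlier levels to a short list of possibilities. For (b), an exactly calibrated program may leave almost no slack around the truth. We instead find a second feasible point by reflecting the sampling noise along a path chosen from the data.

**Dependence on pairwise distances.** One might hope to recover $W^\star$ from a finer metric quantity than $W^{\rm pack}$. The next result excludes every such quantity that is stable under small distortions.

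**Theorem 6 (Nearly isometric families).** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $\ell$, the pool above has two identically indexed families $\mathcal Q=\{Q_\sigma\}$ and $\mathcal Q'=\{Q'_\sigma\}$ of half-pool groups such that*

$$1-\varepsilon\le\frac{|Q_\sigma\triangle Q_\tau|}{|Q'_\sigma\triangle Q'_\tau|}\le1+\varepsilon\quad(\sigma\ne\tau),\qquad W^\star(\mathcal Q)\le C\omega,\qquad W^\star(\mathcal Q')\ge\frac{\varepsilon J\omega}{30}.$$

The proof is in Appendix D.

## 6 Conclusion

When the pool is at least twice the label budget, anchoring set differences comes within a logarithm of every valid procedure. For the schemes covered by Theorem 5, that loss cannot be reduced below order $\log\ell/\log\log\ell$. In our example the missing information lies in products of sampled labels, and approximate pairwise distances do not show whether it is available.

## REFERENCES

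V. Álvarez, S. Mazuelas, S. An, and S. Dasgupta. Reliable programmatic weak supervision with confidence intervals for label probabilities. *IEEE TPAMI*, 2025.

Anonymous. Group-local anchoring for subgroup intervals in programmatic weak supervision. Under review.

F. Autin. On the performances of a new thresholding procedure using tree structure. *Electronic Journal of Statistics*, 2008.

M. Blanchard, D. Cohen, and A. Kontorovich. Correlated binomial process. *COLT*, 2024.

D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.

D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.

R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

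W. Feller. Generalization of a probability limit theorem of Cramér. *Transactions of the AMS*, 1943.

L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*, 2022.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 2018.

A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 2020.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 1994.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.

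M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 1987.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A Proof of Theorem 3

All proofs use signed labels $x=2y-1$. Write $m_Q(z)=|Q|^{-1}\sum_{i\in Q}z_i$ and $\|z\|=\max_{Q\in\mathcal Q}|m_Q(z)|$.

Fix a procedure attaining width $w$. With probability at least $0.9$, its rescaled midpoints estimate every $m_Q(x)$ within $w$.

### A.1 Finite-pool rounding

Let $\xi$ have independent uniform signs, and put $\operatorname{Rad}(U)=\mathbb E\|\xi\mathbf 1_U\|$. This set function is increasing and subadditive. We claim that

$$\mathbb E\|\xi\|\le20w.\tag{3}$$

Take $x=\xi$, and let $U$ be the set of undrawn instances. Reversing the labels on $U$ changes neither the data nor the joint law of labels and draws. The estimates are therefore accurate for both labelings with probability at least $0.8$. On that event, $\|\xi\mathbf 1_U\|\le w$.

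Every Rademacher sum $Z$ in a normed space satisfies $\mathbb E\|Z\|^2\le2(\mathbb E\|Z\|)^2$ (Latała & Oleszkiewicz, 1994). By Paley–Zygmund, any fixed $U$ with $\operatorname{Rad}(U)>10w$ has $\mathbb P\{\|\xi\mathbf 1_U\|>w\}\ge0.405$. Hence

$$\mathbb P\{\operatorname{Rad}(U)>10w\}\le0.2/0.405<1/2.$$

Since $n\ge2\ell$, we can choose a uniform subset $V\subseteq U$ of size $\lceil n/2\rceil$. It is a uniform subset of the pool, and $\operatorname{Rad}(V)\le10w$ with probability greater than $1/2$. Couple two copies of $V$ so that they cover the pool. Both satisfy this bound with positive probability, which proves (3).

If $x$ has independent coordinates with mean $z\in[-1,1]^n$, symmetrization and contraction now give

$$\mathbb E\|x-z\|\le2\mathbb E\|\xi\|\le40w.\tag{4}$$

### A.2 Local and global packing

Let $v\ge1604w$. Suppose $Q_1,\dots,Q_M\in\mathcal Q_\rho$, with $M\ge2$, have pairwise distances greater than $v$ and lie within distance $2v$ of $Q_0$. Put $\gamma=1604w/v$ and $z_j=\gamma(\mathbf 1_{Q_j}-\mathbf 1_{Q_0})$. For $j\ne k$,

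$$\langle\mathbf 1_{Q_j}-\mathbf 1_{Q_k},z_j-z_k\rangle=\gamma|Q_j\triangle Q_k|>\gamma vn/\rho.$$

One of the two groups contributes at least half of this amount. Thus $\|z_j-z_k\|>802w$.

Choose $j$ uniformly and generate independent labels with mean $z_j$. By (4) and Markov's inequality, all estimates are within $401w$ of $m_Q(z_j)$ with probability at least $0.8$. They then identify $j$. By Fano's inequality, the mutual information between $j$ and the data is at least $0.8\log M-0.501\ge0.07\log M$.

A sign with mean $t$ has relative entropy at most $t^2$ from a uniform sign. Each instance is drawn with probability at most $\ell/n$. The mutual information is consequently at most $(\ell/n)\max_j\sum_i z_{j,i}^2\le2\gamma^2v\ell/\rho$. It follows that

$$\log M\le Cw^2\ell/(v\rho).$$

A maximal $2v$-separated subfamily is a $2v$-net. Therefore

$$\log M_\rho(v)\le\log M_\rho(2v)+Cw^2\ell/(v\rho).$$

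Sum over $v=r,2r,4r,\dots$, using $M_\rho(v)=1$ for $v\ge2$. For $r\ge1604w$, this gives $r\rho\log M_\rho(r)\le Cw^2\ell$. For smaller $r$, the minimum in Definition 2 is already at most $1604w$. Hence $W^{\rm pack}\le Cw$. □

## B Proof of Theorem 4

Put $w=2W^{\rm pack}$. If $w>1/2$, full-range intervals suffice. Otherwise, let $\rho_{\max}$ be the largest $\rho$ whose class contains a query. Definition 2 gives

$$\rho_{\max}\le\ell w^2,\qquad r\rho\log M_\rho(r)\le\ell w^2\quad(r\ge w),\tag{5}$$

where the first inequality uses $M_{\rho_{\max}}(1/2)\ge2$.

**Anchors and budgets.** Let $T=\lfloor\log_2(1/w)\rfloor$. In each class, construct $\{\emptyset\}=\mathcal N_0\subseteq\dots\subseteq\mathcal N_T$, with $\mathcal N_t$ a maximal subfamily whose distances exceed $2^{-t}$. Each $A\in\mathcal N_t\setminus\mathcal N_{t-1}$ has a parent $A'\in\mathcal N_{t-1}$ within distance $2^{1-t}$. Anchor each non-empty set among $A\setminus A'$ and $A'\setminus A$ by its CP interval, with budget

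$$e^{-k_{\rho,t}}=\frac{\rho}{100\,\rho_{\max}2^t|\mathcal N_t|}.$$

There are at most $2G$ anchors, and their budgets sum to at most $0.04$. The truth is thus feasible with probability at least $0.96$.

**Anchor widths.** Consider an anchor $B$ with budget $e^{-k}$ and expected hit count $\mu=\ell|B|/n$. If $\mu\ge8k$, it has at least $\mu/2$ hits except with probability $e^{-\mu/8}\le e^{-k}$. By Hoeffding's inequality, its CP interval then has length at most $\sqrt{8k/\mu}$. If $\mu<8k$, this length bound is trivial. All the length bounds hold together with probability at least $0.96$.

**Query widths.** A query $Q\in\mathcal Q_\rho$ lies within distance $2w$ of a member $A$ of $\mathcal N_T$. Following parents writes $\mathbf 1_A$ as a signed sum of anchor indicators. At most two come from each level $t$, and their groups have size at most $2^{1-t}n/\rho$. Since $|Q|>n/(2\rho)$, two feasible candidates differ in their average on $Q$ by at most

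$$4w+16\sum_{t=1}^T\sqrt{2^{-t}k_{\rho,t}\rho/\ell}.$$

Write $k_{\rho,t}=\log|\mathcal N_t|+\log(100\cdot2^t\rho_{\max}/\rho)$. The second term contributes $O(\sqrt{\rho_{\max}/\ell})=O(w)$ to the sum. By (5), the first contributes at most

$$w\sum_{t=1}^T\min\{1,\,2^{-t/2}\sqrt{\log(G+1)}\}.$$

Also by (5), $T\le\frac12\log_2\ell$. This proves the first claim, and Theorem 3 gives the second. □

## C Proof of Theorem 5

All asymptotics are as $\ell\to\infty$, uniformly over labelings and schemes.

To construct the keys, pair the types and give each pair opposite random signs, independently for each prefix. Two keys violate (2) with probability at most $2e^{-\ell/2}$. There are at most $2^{d+1}$ prefixes, so a valid choice exists.

### C.1 Narrow intervals

For a prefix $u=\sigma_{<s}$ and a cell $a$ of level $s$, define

$$f_a(u)=\operatorname{avg}_{i\in a}x_i\chi_u(i),\qquad\theta(u)^2=\frac{N_s}{d_s}\sum_a f_a(u)^2.$$

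Sums over $a$ run over the cells of the relevant level. Writing $m_\sigma=m_{Q_\sigma}$, we have

$$m_\sigma(x)=\operatorname{avg}(x)+\sum_{s=1}^Jg_s(\sigma),\qquad g_s(\sigma)=\frac{\Delta_s}{d_s}\sum_a\sigma_af_a(\sigma_{<s}).\tag{6}$$

Cauchy–Schwarz and (1) give $|g_s(\sigma)|\le\omega\,\theta(\sigma_{<s})$.

**Few prefixes carry signal.** Call $u$ *active* if $\theta(u)>1/J$. By (2), the Gram matrix of any $\ell$ keys has norm at most $2$. For any $\ell$ prefixes at level $s$, we therefore have $\sum_uf_a(u)^2\le2$ in each cell. Hence

$$\sum_u\theta(u)^2\le2N_s\le2\ell/R^2<\ell/J^2.$$

Each level has fewer than $\ell$ active prefixes. They depend on the labeling but not on the draws.

**Detecting active prefixes.** Except with probability $o(1/\ell)$, each cell of level $s$ receives at least $N_s/2$ draws. Condition on the cells of all draws. In each cell take two disjoint batches of size $\lfloor N_s/4\rfloor$, and let $U_a(u)$ and $V_a(u)$ be their averages of $x\chi_u$. Set

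$$Z(u)=\frac{N_s}{d_s}\sum_aU_a(u)V_a(u).$$

The batch errors, multiplied by $\sqrt{N_s}$, are independent centered sub-Gaussian variables with variance proxy at most $5$. The difference $Z(u)-\theta(u)^2$ has two parts. Its linear part is sub-Gaussian with proxy $10\theta(u)^2/d_s$. The remainder averages $d_s$ independent centered products with bounded subexponential norms. Bernstein's inequality gives, for $0<t\le d_s$,

$$\mathbb P\big\{|Z(u)-\theta(u)^2|>C(1+\theta(u))\sqrt{t/d_s}\big\}\le4e^{-t}.$$

Take $t=d_s\sqrt J/R$. Level $s$ has at most $e^{2d_s/R}$ prefixes, and $d_s/R\ge\log\ell$. Except with probability $o(1/\ell)$, all prefixes thus satisfy

$$|Z(u)-\theta(u)^2|\le C(1+\theta(u))J^{-9/4}.$$

*Flag* $u$ when $Z(u)>2/J^2$. For large $\ell$, every flagged prefix is then active, and every unflagged prefix has $\theta(u)\le2/J$.

**Estimating each level.** The term $g_s(\sigma)$ is the pool average of the function equal to $x_i\sigma_a\chi_{\sigma_{<s}}(i)$ on level $s$ and zero elsewhere. Let $\hat g_s(\sigma)$ be its sample average. Both depend on $\sigma$ only through $\sigma_{\le s}$. For $t\le\ell\Delta_s$, Bernstein's inequality gives, unconditionally,

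$$\mathbb P\big\{|\hat g_s(\sigma)-g_s(\sigma)|>C\omega\sqrt{t/d_s}\big\}\le2e^{-t}.$$

Except with probability $o(1/\ell)$, the following bounds hold together.

1. The error is at most $C\omega$ for all $s$ and $\sigma$. Use $t=3d_s$ for the at most $2^{2d_s}$ values of $\sigma_{\le s}$.
2. The error is at most $C\omega\sqrt{\log\ell/d_s}$ whenever $\sigma_{\le s}$ is an initial segment of an active prefix. Use $t=3\log\ell$ for the at most $J\ell$ such segments per level.
3. The sample mean of $x$ is within $\omega$ of $\operatorname{avg}(x)$, by Hoeffding's inequality and (1).

**The procedure.** For a query $\sigma$, let $s^*$ be the largest $s\le J$ for which $\sigma_{<s}$ is flagged, or zero if there is none. Estimate $m_\sigma(x)$ by the sample mean plus $\sum_{s\le s^*}\hat g_s(\sigma)$.

The prefix $\sigma_{<s^*}$ is active, so bound 2 applies to every $s<s^*$. These errors sum to $O(\omega)$. Bound 1 handles level $s^*$. Each omitted level contributes at most $2\omega/J$. The total error is $O(\omega)$ for all queries simultaneously, which proves (a). □

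### C.2 Reflecting the noise

In the *reference experiment*, positions are independent and uniform, and every draw receives a fresh uniform sign. The data from a uniformly random labeling differ from it only through repeated positions. Their total variation distance is at most $\ell^2/n=o(1)$.

Generate the draws in $S$ from the reference experiment. For each $r\in E$, generate a cell with probability proportional to its size, an independent uniform coin $\epsilon_r\in\{\pm1\}$, and a uniform position $i_r$ in that cell. Let $Y_a$ be the sum of the coins in cell $a$, and put $\sigma_a=\operatorname{sign}Y_a$, with ties positive. On level $s$, abbreviate $\chi_{\sigma_{<s}}$ to $\chi$.

The data set $D$ gives draw $r$ the label $\epsilon_r\chi(i_r)$. To form $D'$, choose uniformly $|Y_a|$ of the draws in each cell $a$ whose coin equals $\sigma_a$, and reverse their labels.

Both $D$ and $D'$ have the reference law. To see this, condition on all positions. The modified coins of a cell are exchangeable and have sum $-Y_a$, so they are again independent uniform signs. The key at level $s$ depends only on earlier levels. The labels of level $s$, in either data set, are therefore uniform given all earlier levels.

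Define

$$z_i=2Y_a\chi(i)/N_s\qquad\text{for $i$ in cell $a$ of level $s$},\qquad\gamma=\ell^{-2/5}.$$

Let $\mathcal E$ be the event

$$\|z\|_\infty\le\gamma/2,\qquad m_\sigma(z)\ge2J\omega/3.\tag{7}$$

It is determined by the cells and coins, and it has probability $1-o(1)$. Indeed, with probability $1-o(1)$ all estimation counts lie in their ranges $[N_s/4,2N_s]$. Given such counts, Hoeffding's inequality gives $|Y_a|\le\sqrt{N_s}\log\ell$ in every cell with probability $1-o(1)$. This implies the first inequality. By (6),

$$m_\sigma(z)=2\omega\sum_s\frac1{d_s}\sum_a\frac{|Y_a|}{\sqrt{N_s}}.$$

The double sum has conditional mean at least $J/\sqrt8$, by Khinchin's inequality. Its conditional variance is at most $\sum_s2/d_s$. Chebyshev's inequality gives the second part of (7).

Now condition on the draws in $S$, and on the cells, coins and reversed indices in $E$. The positions remain independent and uniform in their cells. For any function $\varphi$ fixed by this conditioning, put

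$$F_\varphi=\sum_{r\text{ reversed}}\epsilon_r\chi(i_r)\varphi(i_r).$$

Its summands are conditionally independent. Since $N_s=\ell|a|/n$ and $|Y_a|\le\gamma N_s/4$ on $\mathcal E$, its conditional moments on $\mathcal E$ satisfy

$$\mathbb EF_\varphi=\frac\ell2\operatorname{avg}(z\varphi),\qquad\operatorname{Var}F_\varphi\le\frac{\gamma\ell}4\operatorname{avg}(\varphi^2).\tag{8}$$

### C.3 Anchored schemes

Identify a vector $v\in[-1,1]^n$ with the candidate $(1+v)/2$. We show that both $0$ and $z$ are usually feasible for $D$.

Put $K=\ell^{1/20}$. Add $e^{-2K}$ to every budget, and use exact CP intervals. This only shrinks the feasible set, and the budgets now sum to at most $0.1+o(1)$. Recall that a CP interval with budget $\delta$ rejects a value exactly when one of the two binomial tails at the observed count is below $\delta/2$.

**Lemma 7 (One anchor).** *Suppose an anchor has budget $\delta\in[e^{-2K},0.11]$ and uses $b\in\{|E|,\ell\}$ draws. The probability that $\mathcal E$ holds and the anchor rejects $(\ell/b)z$ is at most $2\delta+Ce^{-3K}$. For an anchor estimated from $E$, this holds conditionally on the draws in $S$.*

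*Proof.* Let $\pi_0$ and $\pi$ be the anchor's values at $0$ and $(\ell/b)z$. Replacing $\Phi$ by $1-\Phi$ if necessary, assume $\pi_0\le1/2$. The case $\pi_0=0$ is trivial.

Put $\varphi(i)=\Phi(i,1)-\Phi(i,0)$ on $I$ and $\varphi=0$ elsewhere. Then $\sum_i|\varphi(i)|=\sum_i\varphi(i)^2\le2\pi_0|I|$. On $\mathcal E$, this gives $|\pi-\pi_0|\le\gamma\pi_0$.

Let $h$ be the hit count, and write $H=\mathbb Eh=b|I|/n$ and $V=H\pi_0$. Let $X$ and $X'$ be the feature counts in $D$ and $D'$. Given $h$, each has law $\operatorname{Bin}(h,\pi_0)$.

*Case $V\le K^6$.* Except with probability $Ce^{-3K}$, we have $h\pi_0\le2K^6$. At any count $j\le4K^6$, the ratio of the $\operatorname{Bin}(h,\pi)$ mass to the $\operatorname{Bin}(h,\pi_0)$ mass is then at least

$$(1-\gamma)^j(1-2\gamma\pi_0)^h=1-o(1),$$

because $\gamma K^6=\ell^{-1/10}$. The mass of $\operatorname{Bin}(h,\pi_0)$ above $4K^6$ is $o(\delta)$. A tail below $\delta/2$ under $\pi$ is therefore below $\delta$ under $\pi_0$. Thus rejection of $\pi$ implies that $X$ rejects $\pi_0$ with budget $2\delta$. This has probability at most $2\delta$.

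*Case $V>K^6$.* We have $X-X'=F_\varphi$. By (8), its conditional mean is $H(\pi-\pi_0)$ and its conditional variance is at most $\gamma V$. By Bernstein's inequality, the following hold on $\mathcal E$ outside an event of probability $Ce^{-3K}$:

$$|X-X'-H(\pi-\pi_0)|\le C(\sqrt{\gamma VK}+K),\qquad|h-H|\le C\sqrt{HK}.$$

Since $|\pi-\pi_0|\le\gamma\pi_0$ and $\sqrt{\gamma K}\le K^{-2}$, these imply

$$X'-h\pi_0=X-h\pi+O(K^{-2}\sqrt V).\tag{9}$$

The two binomial standard deviations are $\Theta(\sqrt V)$, and their ratio is $1+O(\gamma)$.

Let $\bar F$ be the standard normal upper tail. We use Cramér's theorem for bounded summands (Feller, 1943). For a binomial variable $B$ of variance $v\to\infty$, it states that

$$\mathbb P\{\pm(B-\mathbb EB)\ge t\sqrt v\}=(1+o(1))\bar F(t),$$

uniformly in the binomial parameters and for $0\le t=o(v^{1/6})$.

Choose $t$ with $\bar F(t)=0.6\delta$. Then $1\le t\le2\sqrt K$, so the theorem applies. Rejection of $\pi$ forces $X$ to lie at least $t$ standard deviations from $h\pi$. By (9), $X'$ then lies at least $t-CK^{-2}$ standard deviations from $h\pi_0$. For each $h$ in the range above, the latter event has probability at most

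$$(2+o(1))\bar F(t-CK^{-2})=(1.2+o(1))\delta\le2\delta.\qquad\square$$

Sum the lemma over the at most $e^K$ anchors, averaging over $S$ for the learned ones. Each anchor also rejects $0$ with probability at most its budget. With probability at least $0.7-o(1)$, the event $\mathcal E$ holds and every anchor accepts both $0$ and its own vector $(\ell/b)z$.

Since $b\le\ell$ and each constraint is an interval, every anchor then accepts $z$. By (7), the interval for $Q_\sigma$ has width at least $m_\sigma(z)/2\ge J\omega/3$.

Passing to a uniformly random labeling changes the probability of so wide an interval by $o(1)$. Some fixed labeling therefore gives probability at least $2/3$. This proves (b). □

### C.4 Linear estimators

In signed units, write

$$\hat m_\tau=\ell^{-1}\sum_r\big[\alpha_\tau(i_r)+\beta_\tau(i_r)x_{i_r}\big].$$

Suppose $\mathbb E\max_\tau|\hat m_\tau-m_\tau(x)|^2\le w^2$ for every labeling.

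The bias is affine in $x$ and at most $w$ in absolute value at the vertices of the cube. Hence

$$|\operatorname{avg}(\beta_\tau v)-m_\tau(v)|\le2w\qquad(v\in[-1,1]^n).$$

The variance of $\hat m_\tau$, averaged over uniform labelings, is at least $(1-1/n)\operatorname{avg}(\beta_\tau^2)/\ell$. Thus $\operatorname{avg}(\beta_\tau^2)\le2\ell w^2$.

Apply Appendix C.2 with $S$ empty. The difference $\hat m_\sigma(D)-\hat m_\sigma(D')$ equals $2F_{\beta_\sigma}/\ell$. By (8), on $\mathcal E$ its conditional mean is $\operatorname{avg}(\beta_\sigma z)$ and its conditional variance is at most $2\gamma w^2$. With probability $1-o(1)$, it is therefore at least $2J\omega/3-3w$.

For a uniform labeling, Hoeffding's inequality gives $\max_\tau|m_\tau(x)|\le C\sqrt{d/n}=o(\omega)$ with probability $1-o(1)$. By Markov's inequality, each of $D$ and $D'$ thus satisfies $\max_\tau|\hat m_\tau|\le2w+o(\omega)$ with probability at least $3/4-o(1)$.

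These events intersect, so $2J\omega/3\le7w+o(\omega)$. Hence $w\ge J\omega/11$. Errors in proportions are half as large, which proves (c). □

## D Proof of Theorem 6

For each level, choose a set $\mathcal C_s\subseteq\{\pm1\}^{d_s}$ of size $\lceil e^{\varepsilon^2d_s/20}\rceil$ whose pairwise inner products are at most $\varepsilon d_s/2$ in absolute value. A random choice works for large $\ell$, since each pair fails with probability at most $2e^{-\varepsilon^2d_s/8}$.

Index both families by $\sigma\in\prod_s\mathcal C_s$. Keep $Q_\sigma$ as in Section 5, so Theorem 5(a) gives $W^\star(\mathcal Q)\le C\omega$. On level $s$, let $Q'_\sigma$ consist of the instances with $\chi_{\sigma_{\le s}}=1$.

**Distances.** Suppose $\sigma$ and $\tau$ first differ at level $s$. In both families the two groups agree on earlier levels. By (2), they disagree on a share $(1\pm1/\ell)/2$ of each later level. On level $s$, the share is $(1\pm\varepsilon/2)/2$ for $\mathcal Q$ and $(1\pm1/\ell)/2$ for $\mathcal Q'$. Here $\pm$ denotes an error of at most the stated size. The distance claim follows.

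**Indistinguishable labelings.** Put $\eta=\varepsilon/10$, and define $z_\sigma=\eta\chi_{\sigma_{\le s}}/\sqrt{N_s}$ on level $s$. By (1), $m_{Q'_\sigma}(z_\sigma)=\eta J\omega$.

Choose $\sigma$ uniformly, and give each draw a fresh label with mean $z_\sigma(i_r)$. The likelihood ratio with respect to the reference experiment has second moment

$$\mathbb E_{\sigma,\tau}\big(1+\operatorname{avg}(z_\sigma z_\tau)\big)^\ell,$$

where $\tau$ is an independent copy of $\sigma$.

Write $D_k=d_1+\dots+d_k$. If the common initial segment of $\sigma$ and $\tau$ has exactly $k$ levels, (2) gives

$$\ell\operatorname{avg}(z_\sigma z_\tau)\le\eta^2(D_k+d/\ell).$$

This event has probability at most $e^{-\varepsilon^2D_k/20}$. The second moment is therefore at most

$$e^{d/\ell}\Big(1+\sum_{k\ge1}e^{-\varepsilon^2D_k/25}\Big)=1+o(1).$$

The two experiments are thus $o(1)$ apart in total variation. The same holds when labels are drawn once per instance, since repeated positions have probability $o(1)$.

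Under uniform labels, all signed query means are $o(\omega)$ with probability $1-o(1)$. Under labels with mean $z_\sigma$, one of them is at least $\eta J\omega-o(\omega)$ with probability $1-o(1)$. A procedure attaining width $\eta J\omega/3$ would distinguish the two cases with errors at most $0.1+o(1)$. This is impossible, so $W^\star(\mathcal Q')\ge\varepsilon J\omega/30$. □

## E Scope of the bounds

The results concern binary labels, uniform sampling with replacement, 90% confidence and worst-case maximal width. Constants are not optimized. The separations are asymptotic and make no prediction at the budgets of GLA's experiments.

Theorem 5(b) covers the schemes of Definition 1 with the stated number of anchors. It does not cover real-valued constraint features or joint calibration without a union bound. A factor $\log\log\ell$ remains between Theorems 4 and 5, and we do not determine which side is sharp.
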